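# How Triangle-dense Can a Spectral Sparsifier Be?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Triangle counts tell us which edges a spectral sparsifier can afford to drop. But how many triangles can the sparsifier itself retain? We study this question for $d$-regular, uniformly weighted sparsifiers of the complete graph $K_n$, where $d\to\infty$ and $d=o(n)$. Let $C(\lambda)$ be the largest limiting average overlap similarity of such a graph when its second eigenvalue is at most $(\lambda+o(1))d$. Known arguments give $C(\lambda)\le\lambda$.

We show that the answer depends on the arithmetic of $\lambda$. If $r$ is the fractional part of $1/\lambda$, then $\lambda-C(\lambda)$ lies between $\lambda^2r(1-r)/4$ and $\lambda^2r(1-r)$. Hence $C(\lambda)=\lambda$ exactly when $1/\lambda$ is an integer $K$. In that case almost every node of an extremal graph belongs to exactly $K$ near-cliques.

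We also determine $C(\lambda)$ exactly on an interval to the left of every $1/K$. To the right of $1/K$, for $K\ge2$, we show that raising the average overlap by a small $\eta$ costs $\Theta_K(\sqrt\eta)$ in spectral error.

## 1 INTRODUCTION

Sotiropoulos and Tsourakakis [13] give two roles to the number $t(u,v)$ of triangles that contain an edge. Sampling edges inversely to $t(u,v)$ sparsifies every *triangle-dense* graph, that is, every graph whose overlap similarities $t(u,v)/\min(\deg u,\deg v)$ are bounded below. Also, degree-normalized triangle counts indicate empirically whether an edge lies within a community.

The first use can destroy the second. On their example $K_n$ the sampling is uniform, and almost no sampled edge remains in a triangle. Could a better sparsifier stay triangle-dense, and with what constant?

A $d$-regular graph with edge weights $n/d$ is a $(1+\lambda)$-spectral sparsifier of $K_n$ exactly when its nontrivial adjacency eigenvalues lie in $[-\lambda d,\lambda d]$. Our upper bounds use only the second eigenvalue, and our constructions control both ends of the spectrum. Let $C(\lambda)$ be the best average overlap for $d\to\infty$ and $d=o(n)$ (Definition 3.1).

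Write $1/\lambda=k+r$ with $k$ an integer and $0\le r<1$. A natural design places each node in $k$ cliques of size $\lambda d$ and in one smaller clique. Its average overlap is

$$F(\lambda)=k\lambda^2+(1-k\lambda)^2=\lambda-\lambda^2r(1-r).$$

- We prove that, for every $\lambda\in(0,1]$, this design is optimal up to a factor of 4 in the loss $\lambda-C(\lambda)$ (Theorem 3.3). This improves the bound of Chapman, Linial and Peled [2] by a term linear in $d$ whenever the limiting overlap is positive and is not the reciprocal of an integer.
- We prove that extremal graphs at $\lambda=1/K$ have $K$ overlapping communities at almost every node (Theorem 4.2).
- We prove that $C(\lambda)=F(\lambda)$ on an interval with right endpoint $1/K$, for every $K\ge1$. For $K\ge 2$ and small $\eta>0$ we prove $C(1/K+\eta)=1/K+\Theta_K(\eta^2)$ (Theorem 4.3).

The intuition is as follows. When $C(\lambda)$ is close to $\lambda$, the rescaled adjacency matrix of a typical neighborhood is almost a projection. Its squared Frobenius norm is then close to $1/\lambda$, and also close to an integer.

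We do not determine $C(\lambda)$ exactly for all $\lambda$; see Section 5.

## 2 RELATED WORK

**Triangles and eigenvalues.** The closest result is the Alon–Boppana bound of Chapman, Linial and Peled [2]. If every edge of a $d$-regular graph lies in exactly $b$ triangles, then $\lambda_2\ge b+2\sqrt{d-b-1}-o_n(1)$. Their tight examples are unions of cliques, in which $b+1$ divides $d$. For $b=cd$ and large $d$, their bound reads $\lambda\ge c$. We show that this divisibility is asymptotically necessary, and we assume only an average triangle count. For Alon–Boppana bounds without triangles see [11, 15].

**Clustering and communities.** Gleich and Seshadhri [5] bound neighborhood cuts by the clustering coefficient. Gupta, Roughgarden and Seshadhri [6] and Basu, Bera and Seshadhri [1] extract dense clusters from graphs with many triangles. The latter work compares the traces of $A^2$ and $A^3$, as we do. Jin et al. [8] obtain cliques from a bound on the least eigenvalue.

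**Spectral sparsifiers.** Sampling by effective resistance is due to Spielman and Srivastava [14]. Sampling by common neighbors is analyzed by Le [9] and in [13].

**Extremal triangle counts.** A piecewise curve with integer break points also describes the minimum triangle density of a dense graph. Lovász and Simonovits [10] determined it near the break points, and Razborov [12] determined it everywhere. Full cliques plus one smaller clique maximize the number of triangles under a maximum degree constraint [3].

**Theoretical preliminaries.** Our proofs use only elementary linear algebra and counting. The eigenvalue count in Theorem 3.3 is suggested by the fact that a determinantal process with kernel eigenvalues $\nu_i$ has an integer number of points, with variance $\sum\nu_i(1-\nu_i)$ [7].

## 3 PROPOSED METHOD

For a $d$-regular graph $G$ with $m$ edges, let $c(G)=\frac1m\sum_{uv}t(u,v)/d$. This is the average overlap similarity, and it equals the clustering coefficient times $(d-1)/d$.

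**Definition 3.1.** Let $0<\lambda\le1$. A sequence of regular graphs is *$\lambda$-admissible* if $d\to\infty$, $d/n\to0$ and $\limsup\lambda_2/d\le\lambda$. Let $C(\lambda)$ be the supremum of $\limsup c(G)$ over such sequences.

**Normalization.** Take a graph far along an admissible sequence, and put

$$L=\sqrt{n/d},\qquad s=\frac{\max(\lambda d,\lambda_2)+1}{1-Ld/n}.$$

Add a loop at every node, so that each node is adjacent to itself. Give each node mass $1/s$. All sizes $|X|$, integrals, norms and inner products refer to this measure. Table 1 fixes the notation.

| Symbol | Definition | Description |
|---|---|---|
| $N_v$ | neighbors of $v$, including $v$ | Neighborhood |
| $D$ | $(d+1)/s$ | Mass of $N_v$ |
| $A$, $B$ | $(Af)(v)=\int_{N_v}f$, $\;B=I-A$ | Operators |
| $p_X(v)$ | $(A1_X)(v)$ | Mass of $N_v\cap X$ |
| $t_{vx}$ | $p_{N_v}(x)$ | Mass of $N_v\cap N_x$ |
| $e(X,Y)$ | $\langle1_X,A1_Y\rangle$, with $e(X)=e(X,X)$ | Ordered adjacent pairs |
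| $\mu(X)$ | $\lvert X\rvert^2-e(X)$ | Ordered missing pairs |
| $\delta(X)$ | $\lvert X\rvert-e(X)=\langle1_X,B1_X\rangle$ | Defect of $X$ |
| $\delta_v$, $\Delta$ | $\delta(N_v)$, and its average over $v$ | Node defect |

**Table 1: Notation.**

In counting measure, the quadratic form of the looped adjacency matrix is at most $(\max(\lambda d,\lambda_2)+1)\sum f^2+\frac dn(\sum f)^2$. The choice of $s$ therefore gives

$$\langle f,Bf\rangle\ge0\quad\text{whenever}\quad\|f\|_1^2\le L\|f\|_2^2.\tag{1}$$

Along the sequence, $L\to\infty$ and $D\to1/\lambda$. The average of $e(N_v)$ is $(c(G)d^2+3d+1)/s^2$, so

$$c(G)=(D-\Delta)/D^2+o(1).\tag{2}$$

The known bound $C(\lambda)\le\lambda$ is the statement $\Delta\ge0$. We first record what a small defect says about a set.

**Lemma 3.2.** *If $|X|\le D+1$, then*

$$\int_{V\setminus X}p_X^2\le\delta(X),\qquad\int_X(1-p_X)^2\le2\delta(X).$$

*Proof.* Let $g=p_X1_{V\setminus X}$. The function $f=1_X+g$ has $\|f\|_1\le(1+D)|X|$ and $\|f\|_2^2\ge|X|$. Hence (1) gives

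$$0\le\langle f,Bf\rangle=\delta(X)-\|g\|_2^2-\langle g,Ag\rangle,$$

which proves the first claim.

Every function supported on $X$ also satisfies the condition in (1). Let $u=(1-p_X)1_X$. Applying (1) to $|u|$ gives $\langle u,Bu\rangle\le2\|u\|_2^2$. Applying it to $1_X-u/2$ gives $0\le\delta(X)-\|u\|_2^2+\frac12\|u\|_2^2$. □

Our first theorem holds for every spectral error.

**Theorem 3.3.** *Let $0<\lambda\le1$, and let $r$ be the fractional part of $1/\lambda$. Then*

$$\lambda-\lambda^2r(1-r)\;\le\;C(\lambda)\;\le\;\lambda-\tfrac14\lambda^2r(1-r).$$

*The lower bound is attained by graphs whose nontrivial eigenvalues all have absolute value at most $(\lambda+o(1))d$.*

*Proof.* *Lower bound.* Let $q\to\infty$, and choose integers $q_0\ge q$ with $q/q_0\to r$. Join two distinct points of $[q_0]\times[q]^k$ when they agree in some coordinate. Then $d=(k+r+o(1))n/q$.

The looped adjacency matrix is $\mathbf J-\bigotimes(\mathbf J-I)$, where $\mathbf J$ denotes an all-ones matrix. Its nontrivial eigenvalues therefore have absolute value at most $n/q=(\lambda+o(1))d$.

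Each neighborhood is a union of $k$ cliques of size $n/q$ and one of size $n/q_0$, with pairwise intersections of size $o(n/q)$. So $c(G)\ge(k+r^2)/(k+r)^2-o(1)=F(\lambda)-o(1)$.

*Upper bound.* Let $r$ now denote the fractional part of $D$. Since $r(1-r)$ is continuous in $D$, by (2) it suffices to prove $r(1-r)\le4\Delta$. Assume $r>0$.

Let $\nu_i$ be the eigenvalues of $A$ restricted to $N_v$. By (1) they lie in $[-1,1]$. Put $\pi_v=\int_{x\in N_v}\mu(N_v\cap N_x)$. Counting closed walks gives

$$\sum\nu_i^2=\int_{N_v}t_{vx}=D-\delta_v,\qquad\sum\nu_i^3=\int_{N_v}t_{vx}^2-\pi_v.$$

Since $t(1-t)\le1-t$, it follows that

$$\sum\nu_i^2(1-\nu_i)\le\delta_v+\pi_v.\tag{3}$$

Let $k_v$ be the number of eigenvalues above $\sqrt r$. If $k_v\le\lfloor D\rfloor$, then

$$r\le D-k_v\le\delta_v+\sum_{\nu_i\le\sqrt r}\nu_i^2\le\delta_v+\frac{\delta_v+\pi_v}{1-\sqrt r}.$$

Otherwise, since $(1+\nu)/\nu^2$ decreases for $\nu>0$,

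$$1-r\le k_v-D\le\sum_{\nu_i>\sqrt r}(1-\nu_i^2)\le\frac{1+\sqrt r}{r}(\delta_v+\pi_v).$$

In both cases,

$$r(1-r)\le(1-r)\delta_v+(1+\sqrt r)(\delta_v+\pi_v).$$

The integral $\int\pi_v$ counts nonadjacent pairs $y,z$ together with two adjacent common neighbors. By Lemma 3.2,

$$\int\pi_v\le\int_y\int_{z\notin N_y}t_{yz}^2\le\int\delta_y.$$

Averaging over $v$ gives $r(1-r)\le(3+2\sqrt r-r)\Delta\le4\Delta$. □

For example, consider average overlap $3/4$. The earlier bound forces $\lambda\ge0.75$. Theorem 3.3 forces $\lambda\ge(\sqrt{17}-1)/4>0.78$, and it provides graphs with $\lambda<0.854$.

## 4 COMMUNITIES AND EXACT BOUNDS

### 4.1 Setup

Fix an integer $K\ge1$, and put

$$D=K+\theta,\qquad\varepsilon=|\theta|,\qquad\tau=\frac1{100K},\qquad\xi=L^{-1/4}.$$

We smooth the defects along the random walk $P=A/D$:

$$\varphi=\sum_{j\ge0}2^{-j-1}P^j\delta,\qquad\text{so that}\qquad\varphi\ge\delta/2\quad\text{and}\quad\varphi\ge P\varphi/2.$$

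Let $a\ge\max(\varepsilon,\xi)$ be sufficiently small, and let $U=\{v:\varphi_v\le a\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $K$. In Section 4.2, $o(1)$ tends to zero with $a$, uniformly over graphs.

### 4.2 Recovering the communities

We construct a family of sets called *blocks*. For $v\in U$, let $J_v$ be the set of neighbors that share no block with $v$, and let $\ell_v=|J_v|$. For distinct blocks, put

$$\sigma(Q,Q')=|Q\cap Q'|,\qquad w(Q,Q')=-\langle1_Q,B1_{Q'}\rangle.$$

**Lemma 4.1.** *There is a family of blocks with the following properties.*

*(i) Every block $Q$ meets $U$, and has $|Q|=1+o(1)$ and $\mu(Q)=o(1)$. We have $p_Q\ge1-\tau-o(1)$ on $Q$ and $p_Q\le1-\tau+o(1)$ off $Q$. Distinct blocks have $\sigma=o(1)$.*

*(ii) Every node lies in at most $K$ blocks. Every $v\in U$ lies in exactly $K$, and $\ell_v=o(1)$.*

*(iii) If $v\in Q$, then $|Q\setminus N_v|\le4\delta_v$ and $\int_Q\varphi=O(\varphi_v)$. Every node $z$ satisfies $\sum_{Q\not\ni z}p_Q(z)^2=O(\delta_z)$.*

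*(iv) If $v\in Q\cap U$, then $\ell_v$, $\mu(Q)$, $\delta(Q)$, $1-|Q|$ and $1-p_Q(v)$ are all $O(\varphi_v+\varepsilon)$ in absolute value.*

*(v) We have $w(Q,Q')\ge\frac12\sigma(Q,Q')+e(Q\setminus Q',Q'\setminus Q)$. Moreover, for each $Q$,*

$$\sum_{Q'\ne Q:\ \delta(Q')\le\delta(Q)}w(Q,Q')^2\le(\delta(Q)+\xi)^2.$$

*Proof.* *(i) and (ii).* Let $v\in U$. Then $\delta_v\le2a$ and $\int_{N_v}\delta=O(a)$. Lemma 3.2 and Cauchy–Schwarz give $\int_{N_v}(1-t_{vx})^2\le4a$ and

$$\pi_v\le\int_{y\in N_v}\int_{z\in N_v\setminus N_y}t_{yz}\le\int_{y\in N_v}\sqrt{D\delta_y}=O(\sqrt a).$$

So for all $x\in N_v$ outside a set of mass $o(1)$, the set $Z=N_v\cap N_x$ satisfies $\big||Z|-1\big|\le a^{1/4}$ and $\mu(Z)\le a^{1/4}$. Call any such set a *seed*. A seed has $\delta(Z)=o(1)$, so $\|p_Z-1_Z\|_2=o(1)$ by Lemma 3.2.

Suppose two seeds meet in mass $\sigma$. Then $e(Z,Z')=\langle p_Z,1_{Z'}\rangle=\sigma+o(1)$. The pairs with an endpoint in $Z\cap Z'$ already contribute $2\sigma-\sigma^2-o(1)$. Hence $\sigma=o(1)$ or $\sigma=1-o(1)$.

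Choose a maximal family of seeds whose pairwise intersections have mass below $1/2$. Replace each chosen $Z$ by the block $Q=\{p_Z\ge1-\tau\}$. Then $|Q\triangle Z|=o(1)$.

Any seed $N_v\cap N_x$ agrees up to $o(1)$ with a chosen seed, so both $v$ and $x$ lie in the corresponding block. This proves (i), and shows that the blocks of $v\in U$ cover $N_v$ up to $o(1)$. There must be at least $K$ of them. Membership in $K+1$ blocks would give $D\ge(K+1)(1-\tau)-o(1)$, which is false. This proves (ii).

*(iii).* Any $v,x\in Q$ have $t_{vx}\ge1/2$. Lemma 3.2 thus gives $\delta_v\ge|Q\setminus N_v|/4$. Also,

$$4\varphi_v\ge(P^2\varphi)(v)\ge\frac1{2D^2}\int_Q\varphi.$$

Now let $z\notin Q$ and $q=p_Q(z)$. We claim that $e(Q\cap N_z,Q\setminus N_z)\ge\tau q/2$. If $q\le1/2$, each node of $Q$ has neighbors of mass at least $1/4$ in $Q\setminus N_z$. If $q>1/2$, the left side is at least $q(|Q|-q)-\mu(Q)$, and $|Q|-q\ge\tau-o(1)$.

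Consequently $\int_{y\in Q\setminus N_z}t_{zy}^2\ge\tau^2q^2/8$. Sum over $Q$, and use (ii) and Lemma 3.2.

*(iv).* Let $Q_1,\dots,Q_K$ be the blocks of $v$. Put $X_i=Q_i\cap N_v$ and $y_i=1-|X_i|$. Measuring $N_v$ gives

$$\ell_v=\theta+\sum_iy_i+\omega_v,\qquad0\le\omega_v\le\sum_{i<j}\sigma(Q_i,Q_j).\tag{4}$$

For $z\in J_v$ we have

$$t_{vz}\le\ell_v+\sum_ip_{Q_i}(z).\tag{5}$$

The nodes $z\in J_v$ with $t_{vz}\le1/2$ have mass at most $8\delta_v$, by Lemma 3.2. Every other $z\in J_v$ has $p_{Q_i}(z)\ge1/(3K)$ for some $i$, and so $\delta_z=\Omega(1)$ by (iii). Hence $\ell_v=O(\varphi_v)$.

By (iii), $\mu(Q_i)\le4\int_{Q_i}\delta=O(\varphi_v)$. Since

$$0\le\delta(Q_i)=|Q_i|(1-|Q_i|)+\mu(Q_i),\tag{6}$$

we get $y_i\ge1-|Q_i|\ge-O(\varphi_v)$. By (4), $\sum_i y_i\le\ell_v+\varepsilon$. These bounds and (6) prove (iv).

*(v).* The adjacent pairs in $Q\times Q'$ with an endpoint in $Q\cap Q'$ have mass at least $2(1-2\tau)\sigma-\sigma^2\ge3\sigma/2$. Since $w=e(Q,Q')-\sigma$, the first claim follows.

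Let $\rho^2$ be the sum in the second claim, and assume $\rho\ge\xi$. Summing over the same blocks $Q'$, put

$$f=1_Q+\rho^{-1}\sum w(Q,Q')1_{Q'}.$$

We have $\sum_{Q'}w(Q,Q')\le KD|Q|$. Thus $\|f\|_1=O(1/\xi)$, while $\|f\|_2^2\ge1/2$, so (1) applies. All $w$ are nonnegative, and therefore $0\le\langle f,Bf\rangle\le2\delta(Q)-2\rho$. □

**Theorem 4.2.** *Suppose a $(1/K)$-admissible sequence has $c(G)\to1/K$. Then its graphs contain families of sets with $(1+o(1))d/K$ nodes each, edge density $1-o(1)$, and pairwise intersections of $o(d)$ nodes. All but $o(n)$ nodes lie in exactly $K$ of these sets, which cover all but $o(d)$ of their neighbors.*

*Proof.* By (2), $\Delta\to0$. Apply Lemma 4.1 with $a=\max(\varepsilon,\xi,\sqrt\Delta)$. The average of $\varphi$ is $\Delta$, so $|V\setminus U|\le\sqrt\Delta\,|V|$. □

### 4.3 The optimum near $1/K$

**Theorem 4.3.** *For every integer $K\ge1$ there is $\gamma_K>0$ such that the following hold.*

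*(a) If $1/K-\gamma_K\le\lambda\le1/K$, then $C(\lambda)=K\lambda^2+(1-K\lambda)^2$.*

*(b) If $K\ge2$ and $0\le\eta\le\gamma_K$, then*

$$\frac1K+K(K-1)\eta^2\le C\Big(\frac1K+\eta\Big)\le\frac1K+O_K(\eta^2).$$

*Proof.* Theorem 3.3 gives the lower bounds and the case $\lambda=1/K$. Fix $\lambda\ne1/K$ close to $1/K$, and go far enough along an admissible sequence that $\xi\le\varepsilon$. By (2), it suffices to prove

$$\Delta\ge\varepsilon(1-\varepsilon)-O(\xi)\quad\text{if }\theta>0,\qquad\qquad\Delta\ge\varepsilon-O(\varepsilon^2)\quad\text{if }\theta<0.\tag{7}$$

In this proof $o(1)$ tends to zero with $\varepsilon$, uniformly over graphs.

**Choosing the threshold.** Let $S=\int(\delta_v-\varepsilon)_+$. Smoothing preserves integrals, so $\int(\varphi-\varepsilon)_+\le S$. In particular, $\int_{\varphi\ge2\varepsilon}\varphi\le2S$.

Put $a_0=\sqrt\varepsilon$ and $a_{j+1}=a_j^{1/4}$. Let $j_0\to\infty$ slowly enough that $a_{j_0}\to0$. For some $j<j_0$, the set $M=\{a_j<\varphi\le a_{j+1}\}$ satisfies $\int_M\varphi\le2S/j_0$. Take $a=a_j$, $b=a^{1/4}$ and $H=\{\varphi>b\}$. Then $V=U\cup M\cup H$, and

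$$\int_M\varphi=o(S),\qquad|H|\le2S/b,\qquad a\,|V\setminus U|=o(S).\tag{8}$$

Apply Lemma 4.1, and keep the notation $Q_i,X_i,y_i$ for $v\in U$. There are at most $2K|V|$ blocks. By (iv) and (v), all $\sigma$ are $O(a)$, and

$$\sum_{Q\ne Q'}\sigma^2\le4\sum_{Q\ne Q'}w^2\le8\sum_Q(\delta(Q)+\xi)^2.\tag{9}$$

**The case $\theta=-\varepsilon$.** Let $v\in U$. An adjacent pair in $N_v$ lies in one $X_i$, or has an endpoint in $J_v$, or joins $Q_i\setminus Q_j$ to $Q_j\setminus Q_i$ for some $i\ne j$. Therefore

$$e(N_v)\le\sum_i(1-y_i)^2+2\int_{J_v}t_{vz}+\sum_{i\ne j}w(Q_i,Q_j).$$

Substituting (4) and using (v), we obtain

$$\varepsilon-\delta_v\le\sum_iy_i^2+3\sum_{i\ne j}w(Q_i,Q_j)+2\int_{J_v}(t_{vz}-1)_+.\tag{10}$$

We integrate each term over $U$. The integral of the second is at most $3\sum\sigma w\le6\sum w^2$. By (iv), $\delta(Q)=O(\varepsilon+\min_Q\varphi)$, and $\min_Q\varphi\le a$. So by (iv) and (9), the first two terms contribute

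$$O\Big(\int_V(\varepsilon+\min(\varphi,a))^2\Big)=O(\varepsilon^2|V|+aS).$$

Suppose $z\in J_v$ has $t_{vz}>1$. By (5) and (i), two blocks of $v$ satisfy $p_Q(z)\ge\tau/(2K)$. By (iii), this forces $\delta_z=\Omega(1)$, so such nodes $z$ have total mass $O(S)$. Also by (iii), each $z$ has only $O(1)$ such blocks. Since $v$ lies in the intersection of two of them, the third term contributes $O(aS)$.

Together with (8), this gives $\int(\varepsilon-\delta_v)_+\le O(\varepsilon^2)|V|+o(S)$. Finally,

$$\int(\delta_v-\varepsilon)=S-\int(\varepsilon-\delta_v)_+\ge-O(\varepsilon^2)|V|,$$

as required.

**The case $\theta=\varepsilon$.** Put $h=\varepsilon(1-\varepsilon)$ and

$$T=\sum_Q\big(\delta(Q)+\mu(Q)+\xi\big),\qquad R=\int_{V\setminus U}\delta_v,\qquad W=\int_U\mu(J_v).$$

*Step 1: an inequality at each node.* For $v\in U$, let $\chi_v=\sum_ie(X_i,N_v\setminus Q_i)$. An adjacent pair in $N_v$ lies in one $X_i$, or lies in $J_v$, or is counted by $\chi_v$ in one of its two orders. Hence

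$$\delta_v-h\ge\sum_i\big(2y_i+\mu(X_i)\big)+\mu(J_v)-2\chi_v-\sum_iy_i^2-(\ell_v^2-\varepsilon^2).\tag{11}$$

Since $1-p_Q(v)=1-|Q|+|Q\setminus N_v|$, equation (6) gives $\int_U\sum|y_i|\le2T$. By (9), $\sum\sigma^2=o(T)$. So (4) gives

$$\int_U|\ell_v-\varepsilon|=O(T).\tag{12}$$

On $U$, both $y_i$ and $\ell_v$ are $O(a)$. The last two terms of (11) therefore integrate to $o(T)$.

In the other direction, $e(N_v)\ge\sum_ie(X_i)-\sum_{i<j}\sigma(Q_i,Q_j)^2$. This gives $\int_U(\delta_v-\varepsilon)_+=O(T)$, and so

$$S\le O(T)+R.\tag{13}$$

*Step 2: averaging over a block.* Let $\psi_Q(v)=2(1-p_Q(v))+\mu(Q\cap N_v)$. The first sum in (11) integrates to $\sum_Q\int_{Q\cap U}\psi_Q$. By (iii) and (iv), $|\psi_Q(v)|=O(\varphi_v)$ on $Q\cap M$. By (8), we may thus replace $Q\cap U$ with $Q\setminus H$ at a total cost of $o(S)$.

Let $\zeta_Q=|Q\cap H|$ and $m_Q=\int_{Q\cap H}|Q\setminus N_v|$. By (iii), $\zeta_Q=O(a/b)$ and $\sum_Qm_Q\le4KR$. We have

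$$\int_{Q\setminus H}(1-p_Q)=\delta(Q)-\zeta_Q(1-|Q|)-m_Q.$$

Any two nodes of $Q$ have common neighbors of mass at least $1-3\tau$ in $Q\setminus H$. So

$$\int_{Q\setminus H}\mu(Q\cap N_v)\ge(1-3\tau)\mu(Q).$$

Counting missing pairs gives $2m_Q\le\mu(Q)+\zeta_Q^2$, and hence $2m_Q\le(1-4\tau)\mu(Q)+\zeta_Q^2+8\tau m_Q$. Combining these bounds,

$$\int_{Q\setminus H}\psi_Q\ge2\delta(Q)+\tau\mu(Q)-8\tau m_Q-O(a\zeta_Q+\zeta_Q^2).$$

By (8), the error terms sum to $O(aS/b^2)=o(S)$. Since $32K\tau<1/3$, we conclude that

$$\int_U\sum_i\big(2y_i+\mu(X_i)\big)\ge\sum_Q\big(2\delta(Q)+\tau\mu(Q)\big)-R/3-o(S).\tag{14}$$

*Step 3: triangles that leave a block.* The integral $\int_U\chi_v$ counts triangles with two nodes in a block and one outside it. By Lemma 3.2,

$$\int_U\chi_v\le\Gamma:=\sum_Q\int_{z\notin Q}p_Q(z)^2\le\sum_Q\delta(Q).\tag{15}$$

This bound would cancel the whole term $2\delta(Q)$ in (14) and leave nothing to absorb the errors. We therefore prove a second bound:

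$$\Gamma=O(R+W)+o(T+S).\tag{16}$$

By (iii), the nodes $z\notin U$ contribute $O(R)$. For $z\in U$, let $J'_z=J_z\cap U$ and $g_Q(z)=|Q\cap J'_z|$. For $Q\not\ni z$,

$$p_Q(z)\le g_Q(z)+|(Q\cap J_z)\setminus U|+\sum_{Q'\ni z}\sigma(Q,Q').$$

We square each term, sum over $Q$ and integrate over $z$. The second term gives $O(a|V\setminus U|)=o(S)$. The third gives $o(T)$, by (9).

For the first term, call $(z,v)\in U^2$ *loose* if $v\in J'_z$. This relation is symmetric. Let $\alpha(z,v)$ be the mass of the nodes of $J'_z$ that share a block with $v$. Then

$$\int_U\sum_Qg_Q(z)^2\le K\iint_{\rm loose}\alpha(z,v).$$

The nodes counted by $\alpha(z,v)$ lie in $J'_z\setminus J'_v$. A node of $J'_v\setminus J'_z$ either shares a block with $z$ or is not adjacent to $z$. Since $|J'_z\setminus J'_v|=|J'_v\setminus J'_z|+|J'_z|-|J'_v|$, we get

$$\alpha(z,v)\le\min\{\alpha(z,v),\alpha(v,z)\}+|J_v\setminus N_z|+\big||J'_z|-\varepsilon\big|+\big||J'_v|-\varepsilon\big|.$$

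Over loose pairs, the second term integrates to at most $W$. By (12) and (8), the last two integrate to $O(a)(T+|V\setminus U|)=o(T+S)$.

The minimum is at most $\sum_{Q\ni v}\sum_{Q'\ni z}\sqrt{g_Q(z)g_{Q'}(v)}$. Let $\ell(Q,Q')$ be the mass of the loose pairs with $v\in Q$ and $z\in Q'$. Then

$$\int_{Q'\cap U}g_Q=\int_{Q\cap U}g_{Q'}=\ell(Q,Q').$$

By Cauchy–Schwarz, the minimum integrates to at most $\sum_{Q\ne Q'}\ell(Q,Q')^{3/2}$.

We have $\ell(Q,Q')\le w(Q,Q')$ by (v), and $\sum_{Q'}\ell(Q,Q')=O(a)$ by (iv). Assign each pair of blocks to the one with larger defect. Cauchy–Schwarz and (v) then give

$$\sum_{Q\ne Q'}\ell(Q,Q')^{3/2}\le2\sum_QO(\sqrt a)\,(\delta(Q)+\xi)=o(T).$$

This proves (16).

*Step 4: conclusion.* Choose $\kappa\in(0,\tau]$, depending only on $K$, so small that (16) gives $\kappa\Gamma\le R/3+W+o(T+S)$. By (15), $2\Gamma\le(2-\kappa)\sum\delta(Q)+\kappa\Gamma$. Integrating (11) and using (14),

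$$\int_U(\delta_v-h)\ge\kappa\sum_Q\big(\delta(Q)+\mu(Q)\big)-2R/3-o(T+S).$$

By (8), $\int_{V\setminus U}(\delta_v-h)\ge R-o(S)$. Adding the two bounds and using (13),

$$\int_V(\delta_v-h)\ge\kappa T+R/3-o(T+R)-2K\xi|V|\ge-2K\xi|V|$$

for small $\varepsilon$. This proves (7). □

Two instances illustrate the theorem. For $K=1$, if the average overlap $c$ is close to 1, the largest possible spectral gap $1-\lambda$ is exactly $(1-\sqrt{2c-1})/2$. This is about half of the earlier bound $1-c$. For $K=2$, overlap $1/2$ is attainable with spectral error $1/2$, but overlap $1/2+\eta$ requires error $1/2+\Theta(\sqrt\eta)$.

## 5 OPEN PROBLEMS

We determined the loss $\lambda-C(\lambda)$ within a factor of 4 for every $\lambda$, and exactly on an interval to the left of each $1/K$. These intervals are short, and we have not tried to optimize $\gamma_K$. We conjecture that $C(\lambda)=F(\lambda)$ for all $\lambda$.

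Our results concern regular graphs with equal edge weights. Does the same dependence on the fractional part of $1/\lambda$ persist for weighted sparsifiers, or for sparsifiers of triangle-dense graphs other than $K_n$?
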